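# Overlapping Validation Makes Compression-Based Error Bounds Local

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what can be certified about a classifier when retraining without a few examples reproduces it. For validation sets with any pattern of overlaps, placed at random in at most half of the sample, it finds the worst-case probability of misvalidation to within a factor of two in the exponent. It follows that the optimal compression bound, of order $(r+\ln(1/\delta))/m$ for $r$ retained examples out of $m$, needs no structural assumption on the training algorithm. It suffices that, on the observed sample, deleting $\lceil\ln(1/\delta)\rceil$ unretained examples never changes the classifier. More generally, the paper finds, up to absolute constants, the best bound that can be certified by $N$ retrainings that each omit at most $t$ examples.

**Keywords:** compression, error bound, cross-validation, leave-one-out, support vector machine

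## 1. Introduction

The bounds in this paper descend from the compression bounds of Littlestone and Warmuth (1986). Bax (2008) sharpened those bounds for classifiers with a *retained set*. This is a set of $r$ of the $m$ examples such that training on any superset returns one and the same classifier, which is correct on the remaining examples. At confidence $1-\delta$, his bound has order $(r+\ln(1/\delta))/m$. Required of every sample, this property is now called stable compression. It underlies the optimal bounds for support vector machines (SVMs) of Bousquet et al. (2020) and Hanneke and Kontorovich (2021), and the sharp risk bounds of Campi and Garatti (2023).

All of these results require the classifier to survive the deletion of large sets. A validation set of size $t$ misses an error rate $\varepsilon$ with probability $(1-\varepsilon)^t$, so it says little until $t$ exceeds $1/\varepsilon$. Averaging that bound over many validation sets does not lower it. Bax asked whether the overlaps among validation sets could be exploited. He also proposed retraining experiments as a way to treat algorithms that have no known retained set.

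This paper takes up both questions, with three main results.

1. **Arbitrary overlaps.** Fix a family of validation sets of size $t$ that covers at most half of the sample, and place it at random. Mark each example independently with probability $\varepsilon$. Let $\theta$ be the probability that nothing is marked, given that all marks lie within a single validation set. Consider the probability that every retraining returns the same classifier, correct on every validation set but with error at least $\varepsilon$. Its worst case lies between $\theta/e$ and $\min\{\sqrt\theta,\ \theta(1-\varepsilon)^{-t}\}$.

2. **Compression bounds are local.** If the retained-set property holds merely for deletions of $k$ examples, then the error is $O(\delta^{-1/k}(r+k)/m)$. Logarithmic $k$ gives the optimal order. A version of the bound allows retraining to change the classifier slightly.

3. **The value of a retraining budget.** With $N$ retrainings that each omit at most $t$ examples, the best certifiable bound is within absolute constant factors of
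$$\Phi=\min\left\{1,\ \min_{1\le k\le t}\ \delta^{-1/k}\left(\frac{r+k}{m}+\frac{k}{tN^{1/k}}\right)\right\}.\tag{1}$$

Several earlier ideas are close to these. The proofs enlarge the sample, as in the leave-one-out identity of Luntz and Brailovsky (1969) and the moment computations of Campi and Garatti (2008). The pairwise counting resembles that for Tuza's (1987) set-pair systems. Blum et al. (1999) showed that cross-validation is no worse than a single holdout. Devroye and Wagner (1979) bounded leave-one-out deviations under assumed stability. Kääriäinen (2005) and Bax and Le (2015) transfer a holdout bound to the all-data classifier by measuring disagreement, which again needs a large holdout.

In differential privacy, an output that survives every small change of the data can be released (Dwork and Lei, 2009; Thakurta and Smith, 2013), and privacy implies generalization (Dwork et al., 2015). That route concerns an empty retained set, so it excludes classifiers that change when a support vector is removed. Steinke and Steinke (2025) study a related trade-off between deletions and evaluations for private estimation. Kim and Barber (2023) show that stability is hard to test from limited data. There is no conflict with their result, because the bounds here make no claim about the algorithm's behavior on other samples.

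Section 2 introduces notation. Section 3 constructs the coupling behind the upper bounds. Section 4 treats arbitrary overlaps. Section 5 derives the local compression bound. Section 6 proves that (1) is optimal. Section 7 examines special cases, including essential support vectors. Section 8 compares bounds numerically, and Section 9 lists what remains open.

## 2. Definitions, Notation, and Goals

The sample $C=Z_1,\ldots,Z_m$ consists of i.i.d. examples $Z_i=(X_i,Y_i)$ from a distribution $D$. The *error* of a classifier $g$ is $E_D(g)=P_D(g(X)\ne Y)$. Write $[m]=\{1,\ldots,m\}$. Throughout, $0<\varepsilon\le1$, $0^0=1$, and all maps are assumed measurable.

A *training algorithm* maps sequences of examples to classifiers. It may depend on their order, but it is not told where examples have been deleted. A randomized algorithm uses the same seed in every run, and we condition on that seed.

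For $V\subseteq[m]$, let $g_{-V}$ be the classifier trained on $C$ with the positions in $V$ deleted, and let $g^*=g_{-\emptyset}$. The *trial* of $V$ *passes* if $g_{-V}=g^*$ and $g_{-V}$ is correct on the examples in $V$. Otherwise it *fails*. A set $R\subseteq[m]$ is *retained* if every $V\subseteq[m]\setminus R$ passes. It is *retained to depth $k$* if every such $V$ of size $k$ passes.

A *design* is a nonempty family $\mathcal V$ of $t$-element subsets of a set $[v]$ of *points*. To *run* the design, draw a uniformly random injection $\pi:[v]\to[m]$, called the *placement*, and perform the trial of $\pi(V)$ for each $V\in\mathcal V$. The upper bounds in Section 4 also hold if $g^*$ is any other classifier determined by $C$ and $\pi$.

The design *fits* $m$ if its points can be colored with at most $m+t-v$ colors so that no member repeats a color. Every design with $v\le m/2$ fits, by giving each point its own color. Every design with disjoint members and $v\le m$ fits, using $t$ colors. This includes leave-one-out and cross-validation with equal folds.

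A *face* is a subset of a member of $\mathcal V$. Define
$$W=\sum_{\text{faces }A}\varepsilon^{|A|}(1-\varepsilon)^{t-|A|},\qquad \theta=\frac{(1-\varepsilon)^t}{W},$$
where each face is counted once. This $\theta$ is the conditional probability described in Section 1. A design with one member has $W=1$.

The goal is to bound the probability that the trials pass and yet $E_D(g^*)\ge\varepsilon$, for all algorithms and distributions.

## 3. A Coupling of Retraining Experiments

The next theorem builds one copy of the whole experiment for each validation set, in such a way that every two copies share a training sequence.

**Theorem 1** *Let $\mathcal V$ fit $m$. There are jointly distributed examples $Z'_u$, $u\in[v]$, and experiments $(C_V,\pi_V)$, $V\in\mathcal V$, with the following properties.*

*(a) Each $(C_V,\pi_V)$ is distributed as $(C,\pi)$. It is independent of $(Z'_u)_{u\in V}$, which are i.i.d. from $D$.*

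*(b) For $u\notin V$, the example of $C_V$ at position $\pi_V(u)$ is $Z'_u$.*

*(c) Deleting $\pi_V(V')$ from $C_V$ gives the same sequence as deleting $\pi_{V'}(V)$ from $C_{V'}$.*

**Proof** Draw a sequence of $m+t$ i.i.d. examples. The points and colors together number at most $m+t$. Independently assign them distinct, uniformly random positions in the sequence. Let $Z'_u$ be the example at the position of point $u$.

Form $C_V$ by deleting the positions of the points in $V$. Let $\pi_V$ send each $u\notin V$ to its own position and each $u\in V$ to the position of its color, with positions renumbered within $C_V$. This is an injection because $V$ repeats no color.

Given the deleted positions, $\pi_V$ is uniform. Given all assigned positions, $C_V$ and $(Z'_u)_{u\in V}$ are disjoint parts of an i.i.d. sequence. This proves (a), and (b) holds by construction.

Both sequences in (c) come from the long sequence by deleting the positions of the points in $V\cup V'$ and the positions of the colors of $V\cap V'$. ■

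## 4. Validation with Overlapping Sets

### 4.1 Upper Bounds

The first bound tolerates a given number of failed trials.

**Theorem 2** *Run a design that fits $m$. For every integer $s\ge0$,*
$$P[\text{at most } s \text{ trials fail}\ \wedge\ E_D(g^*)\ge\varepsilon]\le\frac{2s+1}{W}.$$

**Proof** Let $p$ be the probability on the left. Use the coupling of Theorem 1, and write $g^*_V$ for the classifier $g^*$ of experiment $V$.

Draw independent uniform variables $\xi_u\in[0,1]$. A classifier $g$ with $E_D(g)\ge\varepsilon$ *marks* point $u$ if it errs on $Z'_u$ and $\xi_u\le\varepsilon/E_D(g)$.

For each face $A$, fix a member $V(A)\supseteq A$. Writing $V=V(A)$, let $F_A$ be the event that

- experiment $V$ has at most $s$ failed trials,
- $E_D(g^*_V)\ge\varepsilon$, and
- the points of $V$ marked by $g^*_V$ are exactly those in $A$.

By (a), given experiment $V$, the points of $V$ are marked independently with probability $\varepsilon$. Hence
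$$\sum_A P[F_A]=\sum_A p\,\varepsilon^{|A|}(1-\varepsilon)^{t-|A|}=pW.\tag{2}$$

Suppose $F_A$ and $F_{A'}$ both occur, with $A\ne A'$. Then $V=V(A)$ and $V'=V(A')$ differ. We claim that trial $V'$ fails in experiment $V$, or trial $V$ fails in experiment $V'$.

If both pass, then $g^*_V=g^*_{V'}$ by (c). By (b), this common classifier is correct on $Z'_u$ for all $u$ in $V'\setminus V$ and in $V\setminus V'$. So $A$ and $A'$ both equal its set of marked points in $V\cap V'$. This contradiction proves the claim.

If $n$ of the events occur together, the claim gives $n(n-1)/2$ distinct failed trials among $n$ experiments that have at most $s$ each. So $n\le2s+1$. Taking expectations and using (2) gives $pW\le2s+1$. ■

A single trial already gives the holdout bound $(1-\varepsilon)^t$. The product of that bound and $1/W$ is $\theta$, so
$$P[\text{all trials pass}\wedge E_D(g^*)\ge\varepsilon]\le\min\{(1-\varepsilon)^t,\ 1/W\}\le\sqrt\theta.\tag{3}$$

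The two factors can be multiplied if the validation sets are given a common part.

**Theorem 3** *Let $\mathcal V$ fit $m-c$, and compute $W$ from $\mathcal V$. Add the same $c$ new points to every member, and run the enlarged design on $C$. Then*
$$P[\text{all trials pass}\wedge E_D(g^*)\ge\varepsilon]\le\frac{(1-\varepsilon)^c}{W}.$$
*In particular, $c=t$ gives the bound $\theta$.*

**Proof** Condition on the positions of the new points, and set their examples aside. What remains is a run of $\mathcal V$ on $m-c$ examples. Let $h$ be the classifier trained in its first trial.

The event in the theorem implies that all trials of this run pass with $h$ in the role of $g^*$, and that $E_D(h)\ge\varepsilon$. By Theorem 2, this has probability at most $1/W$. The event also requires $h$ to be correct on the $c$ examples set aside. Those examples are independent of the run, so the conditional probability of this is at most $(1-\varepsilon)^c$. ■

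### 4.2 A Lower Bound for Every Design

The lower bounds use the familiar device of a learner that searches a pool of bad classifiers for a lucky one. We need the following fact:
$$0<b\le1,\quad M=\lfloor1/b\rfloor\quad\Longrightarrow\quad M(1-b)^{M-1}\ge\frac1{eb}.\tag{4}$$
Indeed, $Mb(1-b)^{M-1}$ increases with $b$ on $[1/(M+1),1/M]$. At the left endpoint it equals $(M/(M+1))^M>1/e$.

**Theorem 4** *For every design with $v\le m$ and every $\varepsilon<1$, there are a training algorithm and a distribution for which*
$$P[\text{all trials pass}\wedge E_D(g^*)=\varepsilon]\ge\theta/e.$$

**Proof** Let $a=(1-\varepsilon)^m$ and $b=(1-\varepsilon)^{m-t}W$. For a fixed classifier with error $\varepsilon$, $a$ is the probability of no mistakes on $C$. Likewise, $b$ is the probability that all its mistakes on $C$ lie within one placed validation set. Let $M=\lfloor1/b\rfloor$.

Let the input consist of $M$ independent bits, each equal to 1 with probability $\varepsilon$, and let every label be 0. Each coordinate is a classifier with error $\varepsilon$. The algorithm returns the first coordinate that is consistent with its training data, or the constant 0 if there is none.

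Suppose one coordinate makes no mistakes on $C$, and no other coordinate has all its mistakes within one validation set. Then every training run returns that coordinate, and all trials pass. By (4), this has probability
$$Ma(1-b)^{M-1}\ge\frac a{eb}=\frac\theta e.\qquad■$$

Thus, for every design that fits, the worst-case probability lies between $\theta/e$ and $\sqrt\theta$. When $\varepsilon t\le1/2$, so that a single validation set is nearly useless, it lies between $\theta/e$ and $2\theta$.

### 4.3 Approximate Reproduction

Say that the trial of $V$ *passes with tolerance $\beta$* if $g_{-V}$ is correct on $V$ and
$$P_D(g_{-V}(X)\ne g^*(X))\le\beta.$$
This disagreement can be estimated from unlabeled inputs. A trial that passes also passes with tolerance 0.

**Theorem 5** *Run a design that fits $m$. Then*
$$P[\text{all trials pass with tolerance }\beta\ \wedge\ E_D(g^*)\ge\varepsilon]\le\frac1{\varepsilon^t|\mathcal V|^2}\sum_{V,V'\in\mathcal V}\left(\frac\beta\varepsilon\right)^{|V\setminus V'|}.$$

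**Proof** Let $G$ be the event on the left, and let $a=\mathbb E[1_G\,E_D(g^*)^t]$. Then $P[G]\le a/\varepsilon^t$.

In the coupling, let $F_V$ be the event that $G$ holds for experiment $V$ and $g^*_V$ errs on $Z'_u$ for all $u\in V$. By (a), $P[F_V]=a$.

Fix $V$ and $V'$, and let $j=|V\setminus V'|$. Let $h$ be the classifier trained on their common sequence in (c). Both $h$ and $g^*_V$ are determined by experiment $V$. On $F_V$, they disagree with probability at most $\beta$. On $F_{V'}$, property (b) shows that $h$ is correct on $Z'_u$ for $u\in V\setminus V'$.

So on $F_V\cap F_{V'}$, these $j$ examples lie where $h$ and $g^*_V$ disagree, and the other $t-j$ examples of $V$ are errors of $g^*_V$. Conditioning on experiment $V$ gives
$$P[F_V\cap F_{V'}]\le\mathbb E[1_G\,\beta^jE_D(g^*)^{t-j}]\le a(\beta/\varepsilon)^j.$$

Let $S$ count the events $F_V$ that occur. Then
$$(a|\mathcal V|)^2=(\mathbb ES)^2\le\mathbb ES^2\le a\sum_{V,V'}(\beta/\varepsilon)^{|V\setminus V'|}.$$
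Solving for $a$ completes the proof. ■

## 5. Sample Compression and Overlapping Validation

### 5.1 Review of Nearly Uniform Validation

Validation sets should avoid the examples on which the classifier depends. The next theorem is the counting step of Bax (2008), restated for placements. For $v\le m-r$, let
$$\varphi=\binom{m-r}{v}\Big/\binom mv.$$

**Theorem 6** *Choose $R\subseteq[m]$ based on $C$, with $|R|\le r$. If the placement is drawn uniformly from those that avoid $R$, then every event has at most $1/\varphi$ times the probability that it has under an unrestricted placement. Moreover, $\varphi\ge e^{-k}$ whenever $k\ge1$ and $v\le k(m-r)/(r+k)$.*

**Proof** Given $C$, an unrestricted placement avoids $R$ with probability at least $\varphi$. Conditioning on this raises probabilities by a factor of at most $1/\varphi$. The second statement is trivial for $r=0$. Otherwise,
$$\varphi=\prod_{i=0}^{r-1}\left(1-\frac v{m-i}\right)\ge\left(\frac r{r+k}\right)^r\ge e^{-k}.\qquad■$$

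With a single validation set of size $v$, this gives Bax's bound $(1-\varepsilon)^v/\varphi$.

### 5.2 Local Compression Bounds

Now replace that single large set with many small ones. We will use the integer
$$n=\left\lfloor\frac{m-r}{r+k}\right\rfloor,\qquad\text{which satisfies}\quad n\ge\frac m{r+k}-2\ge\frac m{2(r+k)}\quad\text{if } m\ge4(r+k).\tag{5}$$

**Theorem 7** *Fix integers $r\ge0$ and $k\ge1$, and fix $\beta\ge0$. Let $G$ be the event that, for some $R$ with $|R|\le r$, every $k$-element set outside $R$ passes with tolerance $\beta$. For every training algorithm and distribution,*
$$P[G\wedge E_D(g^*)\ge\varepsilon]\le\left(\frac{2e(r+k)}{\varepsilon m}+\frac{e\beta}{\varepsilon^2}\right)^k.$$

**Proof** Assume $m\ge4(r+k)$, since otherwise the bound exceeds one. Take $k$ groups of $n$ points, with $n$ as in (5). Let the design consist of all sets with one point from each group. Coloring by group shows that it fits $m$.

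Two independent uniform members agree in each group independently, with probability $1/n$. So the bound of Theorem 5 is at most
$$\varepsilon^{-k}\left(\frac1n+\frac\beta\varepsilon\right)^k.$$

Let $R$ be the first set that witnesses $G$, or the empty set if there is none. Place the design outside $R$. On $G$, all trials pass with tolerance $\beta$. Theorem 6 multiplies the bound by at most $e^k$, and (5) completes the proof. ■

With $k=\lceil\ln(1/\delta)\rceil$, except with probability $\delta$, the event $G$ implies
$$E_D(g^*)\le\max\left\{\frac{30(r+k)}m,\ 4\sqrt\beta\right\}.$$

To choose $r$ from the data, apply Theorem 7 with $\beta=0$ and failure probability $\delta/(2r)$ for each $r\in\{1,2,4,\ldots\}$. With probability at least $1-\delta$, simultaneously for all these $r$, with $k=\lceil\ln(2r/\delta)\rceil$,
$$\text{a set of at most } r \text{ examples is retained to depth } k\quad\Longrightarrow\quad E_D(g^*)\le\frac{15(r+k)}m.\tag{6}$$
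The right side is $O((r+\ln(1/\delta))/m)$, the order previously obtained from retention at all depths.

## 6. The Best Bound for a Retraining Budget

Fix $0\le r\le m$, $1\le t\le m$, and $N\ge1$. Assume that the input space is infinite and that the labels include 0 and 1. A training algorithm now also proposes a set $R$ with $|R|\le r$.

An *audit* receives $C$, $g^*$, and $R$. It may request $g_{-V}$ for at most $N$ sets $V$, each of size at most $t$, and it has no other access to the algorithm. Its requests may be randomized and adaptive. It then accepts or rejects, and it must accept whenever $R$ really is retained.

The audit *certifies* $\varepsilon$ if
$$P[\text{accept}\wedge E_D(g^*)\ge\varepsilon]\le\delta$$
for every algorithm and distribution. Values above one are certified trivially.

**Theorem 8** *Let $0<\delta\le1/4$, and define $\Phi$ by (1). Some audit certifies $17\Phi$. No audit certifies $\Phi/62$.*

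**Proof** Write
$$\psi_k=\frac{r+k}m+\frac k{tN^{1/k}}.$$

*Upper bound.* Assume $17\Phi\le1$, and choose $k$ with $\Phi=\delta^{-1/k}\psi_k$. Then $m\ge4(r+k)$. With $n$ as in (5), set
$$y=\min\{t/k,\ n\},\qquad b=\left\lfloor\frac{y+1}2\right\rfloor,\qquad q=\left\lfloor\frac{n+1}b\right\rfloor-1.$$
Since $y\ge1$, we have $b\ge y/3$ and $2b-1\le y$. Thus $(n+1)/b\ge2$, which gives $q\ge1$ and $qb\ge n/3$.

Take $k$ groups, each consisting of $q$ blocks of $b$ points. A member of the design is a union of one block from each group. Use any $\min\{N,q^k\}$ distinct members. Then add $c=k(b-1)$ common points, as in Theorem 3.

Each enlarged member has $k(2b-1)\le t$ points. In all there are $k(qb+b-1)\le kn$ points. Before enlargement, the design fits $m-c$: color each point by its group and its position within its block.

The audit places this design outside $R$ and accepts if all trials pass.

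Before enlargement, the number of faces with exactly one point in each group is
$$F=\min\{N,q^k\}\,b^k\ge\min\left\{\frac{tN^{1/k}}{3k},\ \frac n3\right\}^k\ge(6\psi_k)^{-k}.$$
Hence $W\ge F\varepsilon^k(1-\varepsilon)^c$. By Theorems 3 and 6,
$$P[\text{accept}\wedge E_D(g^*)\ge\varepsilon]\le\frac{e^k}{F\varepsilon^k}\le\left(\frac{6e\psi_k}\varepsilon\right)^k$$
for $\varepsilon<1$. At $\varepsilon=6e\Phi<17\Phi$, this equals $\delta$.

*Lower bound.* Fix an audit. Let inputs be uniform on $K$ points, with every label 0.

For a set $B$ of inputs, let algorithm $\mathcal A_B$ predict 1 exactly on the elements of $B$ that are absent from its training data. The examples with inputs in $B$ form a retained set for $\mathcal A_B$. It proposes this set when there are at most $r$ of them, and then the audit must accept.

Draw a pool $B_1,\ldots,B_M$ by including each input in each set independently with probability $\gamma=\Phi/61$. The *pool algorithm* runs $\mathcal A_{B_l}$ for the first $B_l$ that contains at most $r$ training examples. If there is none, it returns the constant 0 and proposes $R=\emptyset$. Put
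$$\omega=\frac\gamma{1-\gamma}\le\frac\Phi{60},\qquad a=P[\mathrm{Binomial}(m,\gamma)\le r].$$

Condition on the audit's random choices and on a sample with distinct inputs. Suppose $B_l$ contains at most $r$ of them. Let $V_1,V_2,\ldots$ be the requests that the audit would make against $\mathcal A_{B_l}$. These do not depend on the rest of the pool.

Say that another pool set $B$ *interferes* if it contains at most $r$ examples of $C$, or at most $r$ examples after some $V_i$ is deleted. If no set interferes, then the pool algorithm answers exactly as $\mathcal A_{B_l}$ does, and the audit accepts.

For $1\le j\le t$, comparing binomial probabilities shows that $B$ contains exactly $r+j$ examples with probability at most
$$a\,\frac{(\omega m)^j}{(r+1)\cdots(r+j)}.$$
In that case, $B$ interferes only if some $V_i$ contains $j$ of these examples. This has conditional probability at most
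$$\min\left\{1,\ N\binom{r+j}j\left(\frac tm\right)^j\right\}.$$

Now $j!\ge(j/e)^j$. Since $r+i\ge(r+j)i/j$ for $i\le j$, also $(r+1)\cdots(r+j)\ge((r+j)/e)^j$. So the product of the last two displays is at most
$$a\min\left\{\frac{e\omega m}{r+j},\ \frac{e\omega tN^{1/j}}j\right\}^j\le a\left(\frac{2e\omega}{\psi_j}\right)^j\le\frac a\delta\left(\frac e{30}\right)^j,$$
where the last step uses $\psi_j\ge\delta^{1/j}\Phi$.

A set containing more than $r+t$ examples cannot interfere. Summing over $j$, and adding the case of at most $r$ examples, shows that $B$ interferes with probability at most
$$b'=\min\left\{1,\ a\left(1+\frac1{10\delta}\right)\right\}.$$

Choose $M=\lfloor1/b'\rfloor$. The events that $B_l$ contains at most $r$ examples and meets no interference are disjoint for different $l$. By (4), their union has probability at least
$$Ma(1-b')^{M-1}\ge\frac a{eb'}\ge\frac\delta{e(\delta+1/10)}>1.05\,\delta.$$

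The number $M$ does not depend on $K$. As $K\to\infty$, with probability tending to one, the sample inputs are distinct and every $B_l$ has mass greater than $\Phi/62+m/K$. So for large $K$, the probability of accepting with $E_D(g^*)\ge\Phi/62$ exceeds $\delta$. This is an average over pools, so it also holds for some fixed pool. ■

## 7. Analysis

### 7.1 How the Bound Depends on $t$ and $N$

Write $L=\ln(1/\delta)$, and suppress the cap at one in (1). With a single retraining, $\Phi$ has order $r/m+L/t$, which is what nearly uniform validation gives. With unlimited retraining and $t\le L$,
$$\Phi=\delta^{-1/t}(r+t)/m.$$
Thus deletions of order $L$ examples are both necessary and sufficient for the optimal order $(r+L)/m$.

Between these extremes, suppose $t\ge\lceil L\rceil$ and take $k=\lceil L\rceil$. Then $N$ validation sets of size $t$ do at least the work of one set of size $\min\{m,\ tN^{1/k}\}$, up to constants.

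Locality need not cost even a constant factor. Apply Theorems 2 and 6 to the design of all $k$-subsets of $v\le\min\{m/2,\ m-r\}$ points, for which $W\ge\binom vk\varepsilon^k$. Retention to depth $k$ then certifies
$$\varepsilon=\left(\delta\,\varphi\binom vk\right)^{-1/k}.\tag{7}$$
Suppose $k\to\infty$ with $L=o(k)$, $k=o(r)$, and $r=o(m)$. For $v=\lfloor km/r\rfloor$, we have $\varphi^{1/k}\to1/e$ and $\binom vk^{1/k}\sim ev/k$. So (7) is $(1+o(1))\,r/m$.

### 7.2 Essential Support Vectors

Call an example *essential* if $g^*$ misclassifies it or if deleting it changes $g^*$. For SVMs, Vapnik (1998) bounds the expected error by the expected fraction of essential support vectors. That expectation cannot be read from the sample. The next theorem uses the observed count.

**Theorem 9** *Fix an integer $s\ge0$. For every training algorithm and distribution,*
$$P\left[\text{at most } s \text{ examples are essential}\ \wedge\ E_D(g^*)\ge\frac{2s+1}{\delta m}\right]\le\delta.$$
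*Conversely, for every $\delta\le1/200$, there are a sample size $m$ and a separable distribution with the following property. With probability greater than $\delta$, the hard-margin SVM through the origin has at most $s$ essential examples and error at least $(s+1)/(256\,\delta m)$.*

**Proof** For the first statement, apply Theorem 2 to the design of $m$ singletons. It has $W=1-\varepsilon+m\varepsilon\ge m\varepsilon$.

For the second, put $\Lambda=(s+1)/(32\delta)$ and $n=\lfloor2\delta e^\Lambda\rfloor\ge5$. Let the input be uniform on the $n$ standard basis vectors and their negatives, labeled by sign. The SVM weight vector is the sum of the basis vectors whose axes occur in the sample. An example is essential exactly when it is alone on its axis. Each missing axis contributes error $1/(2n)$.

Choose $m$ so that $u=n(1-1/n)^m$ lies in $[2\delta,4\delta]$. Then $\ln(n/u)\in[\Lambda-\ln4,\ \Lambda]$. Since $1/n\le-\ln(1-1/n)\le2/n$, it follows that $\Lambda/4\le m/n\le\Lambda$.

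Condition on a particular axis being missing. The expected number of other missing axes is at most $u$. The expected number of essential examples is at most
$$m(1-1/n)^{m-1}\le2\Lambda u\le(s+1)/4.$$
By Markov's inequality, the probability that exactly one axis is missing and at most $s$ examples are essential is at least $u(1-u-1/4)>\delta$. On that event, the error is $1/(2n)\ge\Lambda/(8m)$. ■

So the count of essential support vectors does give a confidence bound. Its factor $1/\delta$ cannot be replaced by a logarithm, even for SVMs.

### 7.3 Establishing Depth Without Retraining

Retention to a small depth can sometimes be read from a single training run.

First, let the labels come from a member of a class $\mathcal H$. Consider the rule that predicts the common label of all consistent members and abstains where they disagree. Count abstention as an error. The error of this rule is the probability of the region of disagreement, which bounds the error of every consistent member.

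Hanneke and Kontorovich (2021) bound this probability by $O((r+L)/m)$ when $r$ examples refute *every* inconsistent member of $\mathcal H$. By (6), it suffices that they refute the inconsistent members with at most $k=\lceil\ln(2r/\delta)\rceil$ training mistakes. No other member can become consistent when $k$ examples are deleted.

The difference can be arbitrarily large. Let $\mathcal H$ consist of the zero target and the indicators of $n$ single inputs. If every input occurs more than $k$ times, then the empty set is retained to depth $k$, whereas refuting all inconsistent members takes $n$ examples.

Second, consider a greedy learner whose candidates at each step, including the option to stop, are fixed in advance or are defined by tuples of examples. Suppose that, given the earlier choices, deleting one example changes any difference of scores by at most one. If every winner leads by more than $k$, then induction over the steps shows that the winners' defining examples, together with the training errors, are retained to depth $k$. Theorem 7 then applies, with no dependence on the number of candidates or steps.

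## 8. Tests

Table 1 evaluates the formulas for $m=100{,}000$, $r=100$, and $\delta=0.01$, with all parameters fixed in advance. Both columns assume only retention to depth $k$. The nearly uniform column is Bax's bound with validation sets of size $k$. The overlapping column is (7) with $v=1000k$.

| Depth $k$ | Nearly uniform | Overlapping |
|---|---|---|
| 1 | 99.0% | **27.3%** |
| 2 | 90.0% | **1.94%** |
| 5 | 60.2% | **0.37%** |
| 10 | 37.0% | **0.21%** |

Table 1: Error Bounds from Retention to Depth $k$

For comparison, nearly uniform validation gives about 0.13% when the classifier survives deletions of 25,000 examples. Depth 10 comes within a factor of two of that bound. The last two rows involve too many trials to run directly, so they are useful when depth is established by reasoning, as in Section 7.3.

## 9. Discussion

Theorem 8 settles the value of a retraining budget up to constants. For an individual design, a gap remains when $\varepsilon t$ is large. The lower bound is $\theta/e$, but the upper bound $\theta$ is proved only after a common part is added to the validation sets. It would be useful to know whether that part is needed.

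Approximate reproduction is less completely understood. Theorem 7 charges order $\sqrt\beta$ for disagreement $\beta$, and no matching lower bound for that term is proved here. A counterpart of Theorem 8 with tolerances would cover algorithms whose output moves slightly with every deletion.

Finally, Hanneke and Shaeiri (2026) show that stable compression schemes of size linear in the VC dimension do not always exist. By (6), the optimal error rate needs retention only to logarithmic depth, and only on the observed sample. We do not know whether every class of VC dimension $d$ has a learner that meets this weaker requirement, with high probability, using $O(d+\ln(1/\delta))$ examples.
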